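\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\am{\bar a}
\newcommand\vm{\bar v}
\newcommand\tp{\tilde p}
\newcommand\tv{\tilde v}
\newcommand\X{\mathcal X}
\newcommand\Sf{\mathcal S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}

\title{Transient-Safe Platooning without Communication:\\ Minimal Peak Errors and String Stability under Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cut-in can push a platoon far from its Constant Time Headway (CTH) equilibrium, to states where the limits on acceleration and velocity are active. Barkai, Kreiss, Varma and Mor\u{a}rescu recently gave a law that keeps the first follower at a safe distance after such an event. It uses the leader's acceleration, excludes reversing only under an extra initial condition, and is shown to recover CTH once the leader's speed is constant. For the same model of identical double integrators, we give an explicit static law that needs no communication and respects all limits. Under the same gain bound, which is also necessary for our law, it keeps the maximal safe set invariant for every pair of consecutive vehicles. For every initial state and every admissible motion of the predecessor, the positive and negative peaks of the spacing error are as small as those of any admissible follower, even one that knows this motion in advance. The errors tend to zero whenever the leader's speed and its distance to the speed limit both have infinite integral. Behind any other leader, some safely initialized platoon cannot recover CTH under any control. Finally, if the product of gain and headway exceeds one, the velocities satisfy $L_q$ string stability estimates, $1\le q\le\infty$, from all initial states and with constants independent of the platoon length.
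\end{abstract}

\section{Introduction}\label{sec:intro}

A platoon controller has to prevent collisions and keep disturbances from growing along the string. The first requirement led to spacing rules based on braking distances \cite{SBS}. The second led to string stability \cite{SH,PWN} and to the Constant Time Headway (CTH) policy \cite{IC}, on which Adaptive Cruise Control (ACC) and its cooperative version (CACC) are built. At equilibrium, CTH is compatible with actuator limits: Davis \cite{Davis} showed that the classical linear law, started there, never exceeds the acceleration bound obeyed by the leader. A slow vehicle merging in front of the platoon removes this guarantee.

Several methods cover larger sets of initial states. Control barrier functions enforce a headway constraint under force limits, and Ames, Xu, Grizzle and Tabuada \cite{AXGT} computed the maximal set on which this is possible; see also \cite{MOA}. Karafyllis, Theodosis and Papageorgiou \cite{KTP} combine safety and string stability in a nonlinear ACC law, for leaders whose deceleration is at most proportional to their speed. Theodosis, Samii and Bekiaris-Liberis \cite{TSB} obtain safety, speed limits and string stability with exact CTH. Their initial gaps must exceed the collision threshold by a full headway, and their relative-velocity feedback is not saturated. Trakas, Bechlioulis and Berger \cite{TBB} handle hard input limits by funnel control, given a sufficiently large headway and initial margin. The estimates in \cite[Thm.~3]{TSB} and \cite[Thm.~1]{TBB} have one additive term per link, and these terms accumulate when the estimates are chained. Both papers allow heterogeneous vehicles, which we do not.

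The work closest to ours is that of Barkai, Kreiss, Varma and Mor\u{a}rescu \cite{BKVM}, motivated by merging in rail-based transit networks. Their vehicles are identical double integrators with acceleration limit $\am$ and speed limit $\vm$. For a headway $h$, a standstill distance $r$ and a safety distance $d_s<r$, they identify the maximal safe set $\Sf$ of a pair and design a saturated law with gain $\lambda$ for the first follower. Their main result \cite[Thm.~4.2]{BKVM} shows that, if $\lambda\ge\am h/(r-d_s)$, the distance inequality defining $\Sf$ is preserved, and CTH is recovered when the leader's speed is eventually constant. However, the law needs the leader's acceleration, and it does not preserve the velocity limits on all of $\Sf$: at rest at distance $d_s$ behind a stopped leader, it commands full reverse acceleration. Safety of the whole platoon is therefore obtained under an extra initial condition, with the other followers at equilibrium. String stability is left to a later switch of controller. Enforcing velocity non-negativity in the design and analyzing robustness are listed as future work.

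We strengthen this theorem by means of a different law. It is static, uses only the gap and the two velocities, is the same for every follower, and respects all limits. Theorem~\ref{thm:main} establishes four properties.
\begin{enumerate}
\item[(a)] Under the gain bound of \cite{BKVM}, the set $\Sf$ is invariant for every pair. Even outside $\Sf$, a follower keeps the safety distance whenever some admissible input would keep it behind the same predecessor motion.
\item[(b)] For each initial state and each predecessor motion, the law minimizes both the positive and the negative peak of the spacing error. This holds trajectory by trajectory, and not just in the worst case. Thus neither the predecessor's acceleration nor its future motion can help a follower reduce these peaks.
\item[(c)] The spacing errors tend to zero behind every leader whose velocity $v_0$ satisfies $\int_0^\infty v_0=\int_0^\infty(\vm-v_0)=\infty$. Such a leader may maneuver or stop and go forever.
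\item[(d)] If $\lambda h>1$, the saturated platoon is $L_q$ string stable in velocity for all $q\in[1,\infty]$, from every initial state. The gain from the leader is one, and the $L_\infty$ bound does not accumulate along the string.
\end{enumerate}
We also show that the gain bound in (a) and the condition in (c) are sharp. In particular, the constant speeds $0$ and $\vm$, which \cite{BKVM} covers by letting the follower leave $[0,\vm]$, have to be excluded from a general recovery statement. With a larger gain, (a) survives sufficiently small delays and measurement errors, on the same set $\Sf$.

Several ingredients are known. The linear core of the law is the classical CTH controller \cite{IC,Davis}. Our braking margin is the barrier of \cite{AXGT} in the case of equal braking limits, and a standstill hold is also used in \cite{TBB}. The proof of (d) borrows the idea of a one-parameter family of entropy inequalities from Kru\v{z}kov \cite{Kru}, and extends to the saturated case the invariant half-spaces of the linear law in \cite[Thm.~1]{TSB}. Our design step is to pair the braking margin with its mirror image for acceleration. The two margins give an interval of predicted errors, and we feed back the point of this interval closest to zero.

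Section~\ref{sec:model} states the problem, and Section~\ref{sec:braking} derives a comparison principle from worst-case braking. Section~\ref{sec:design} contains the controller and the main result. Section~\ref{sec:example} revisits the example of \cite{BKVM}, and Section~\ref{sec:conc} concludes.

\paragraph{Notation.} We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. The saturation to $[-\am,\am]$ is $\sigma$, and $\|\cdot\|_{q,T}$ is the norm of $L_q([0,T])$. Relations involving time derivatives hold almost everywhere (a.e.). We often use the fact that two locally Lipschitz functions of time have the same derivative a.e.\ on the set where they coincide.

\section{System Modeling and Problem Formulation}\label{sec:model}

We use the model of \cite{BKVM}. A leader $\Sigma_0$ and $N\ge1$ followers obey
\begin{equation}
\Sigma_i:\quad \dot p_i=v_i,\qquad \dot v_i=u_i,\qquad i=0,\dots,N.
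\end{equation}
The constants $\am,\vm,h>0$ and $0<d_s<r$ are fixed. A velocity is \emph{admissible} if it is an $\am$-Lipschitz function from $[0,\infty)$ to $[0,\vm]$.

\begin{assumption}\label{asm:leader}
The velocity $v_0$ of the leader is admissible.
\end{assumption}

For $i\ge1$, the gap, relative velocity and CTH spacing error are
\begin{equation}
\tp_i=p_{i-1}-p_i,\qquad \tv_i=v_{i-1}-v_i,\qquad e_i=\tp_i-r-hv_i .
\end{equation}
The state of the $i$-th pair is $x_i=(\tp_i,v_{i-1},v_i)\in\X:=\mathbb R\times[0,\vm]^2$. For a single pair we drop the index and write $x=(\tp,w,v)$, so that $w$ is the predecessor's velocity, $\tv=w-v$ and $u=\dot v$.

\begin{definition}
The platoon is \emph{safe} if $\tp_i(t)\ge d_s$ for all $i$ and $t\ge0$. A group of consecutive vehicles is in a \emph{standard CACC configuration} if $e_i=\tv_i=0$ for each of its pairs.
\end{definition}

We measure the quality of a transient against everything the follower could have done.

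\begin{definition}
Given a motion of the pair $(\Sigma_{i-1},\Sigma_i)$, a \emph{competitor} of $\Sigma_i$ is a vehicle with any admissible velocity $\check v_i$ and with the same initial position and velocity as $\Sigma_i$. Its gap and its spacing error $\check e_i$ are taken with respect to the same motion of $\Sigma_{i-1}$.
\end{definition}

A competitor need not be causal. Besides the peaks of $e_i^+$ and $e_i^-$, we compare
\[
J_T(e_i)=\int_0^T|\dot e_i|\,dt+|e_i(T)|,
\]
the variation of the error up to time $T$ plus the variation still needed to bring it to zero.

\begin{prob}\label{pb}
Find a feedback $u_i=u(x_i)$ that produces admissible velocities and
\begin{enumerate}
\item keeps each gap at least $d_s$ whenever a competitor can;
\item makes the two peaks of $e_i$, and $J_T(e_i)$, no larger than those of any competitor;
\item drives the errors to zero behind as large a class of leaders as possible;
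\item is string stable from all initial states, uniformly in $N$.
\end{enumerate}
\end{prob}

\section{Worst-case Braking and Pathwise Comparison}\label{sec:braking}

This section studies a constraint $\tp\ge d+\tau v$ with a general headway $\tau\ge0$. We will take $\tau=0$ for safety, $\tau=h$ for the spacing error, and $\tau=1/\lambda$ for string stability.

\subsection{Braking Margins and the Safe Set}

For $y,z\in[0,\vm]$, define the Lipschitz function
\begin{equation}\label{eq:D}
D_\tau(y,z)=
\begin{cases}
\tau y, & y-z\le\am\tau,\\[2pt]
\dfrac{y^2-z^2}{2\am}+\dfrac{\am\tau^2}{2}, & y-z\ge\am\tau .
\end{cases}
\end{equation}
If both vehicles of a pair brake fully to a standstill, the minimum over time of $\tp-\tau v$ is the initial value of $\tp-D_\tau(v,w)$; compare \cite{AXGT}. As a function of $z$, $D_\tau$ is nonincreasing and $(\vm/\am)$-Lipschitz. Moreover,
\begin{equation}\label{eq:Dbounds}
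\max\Big\{\tau y,\frac{y^2-z^2}{2\am}\Big\}\le D_\tau(y,z)\le y\max\Big\{\tau,\frac{y-z}{\am}\Big\}.
\end{equation}
In the first case of \eqref{eq:D}, this follows from $y^2-z^2\le2y(y-z)$. In the second, it follows from
\[
D_\tau(y,z)=\tau y+\frac{(y-\am\tau)^2-z^2}{2\am}=\frac{y(y-z)}{\am}-\frac{(y-z)^2-\am^2\tau^2}{2\am}.
\]
The choice $\tau=0$ gives $D_0(y,z)=(y^2-z^2)^+/(2\am)$, and hence the safety function and safe set of \cite{BKVM}:
\begin{equation}
s=\tp-d_s-D_0(v,w),\qquad \Sf=\{x\in\X: s\ge0\}.
\end{equation}
By \cite[Prop.~3.2]{BKVM}, a pair in which both vehicles brake fully keeps $\tp\ge d_s$ if and only if it starts in $\Sf$. Full braking of the follower maximizes the gap at all times, so no controller can guarantee safety from a state outside $\Sf$.

\begin{lemma}\label{lem:D}
Let $y$ and $z$ be admissible velocities. For almost every $t$ at which
\begin{equation}\label{eq:B}
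\dot y=-\am\quad\text{or}\quad\tau\dot y\le z-y,
\end{equation}
one has $\frac{d}{dt}D_\tau(y,z)\le z-y$.
\end{lemma}

\begin{proof}
Where $y-z>\am\tau$, the second alternative is impossible. Hence $\dot y=-\am$, and $\frac d{dt}D_\tau=(y\dot y-z\dot z)/\am\le z-y$. Where $y-z\le\am\tau$, the first alternative implies the second, and $\frac d{dt}D_\tau=\tau\dot y\le z-y$.
\end{proof}

\subsection{Comparison with an Arbitrary Competitor}

The margin $D_\tau$ is computed for the worst predecessor. Nevertheless, a follower that protects it is optimal behind every predecessor.

\begin{proposition}\label{prop:compare}
Let $v,w$ be admissible, let $\tau\ge0$ and $d\in\mathbb R$, and set
\[
g=\tp-d-\tau v,\qquad b=\tp-d-D_\tau(v,w).
\]
Suppose that, for almost every $t$ with $b(t)<0$, either $u=-\am$ or $\tau u\le\tv$. Then $b^-$ is nonincreasing. Furthermore, if $\check g$ is the analogue of $g$ for a competitor, then
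\[
\max_{[0,T]}g^-\le\max_{[0,T]}\check g^-\qquad\text{for all }T\ge0 .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:D} gives $\dot b\ge0$ a.e.\ on $\{b<0\}$, so $b^-$ is nonincreasing.

Let $t_1\in[0,\infty]$ be the first time at which $b\ge0$ or $\tv\ge-\am\tau$. Before $t_1$ the hypothesis forces $u=-\am$. Up to time $t_1$ we therefore have $v\le\check v$, and the gap is at least that of the competitor, so $g\ge\check g$. This proves the claim if $T\le t_1$. Otherwise, at $t_1$ either $b\ge0$ or $b=g$, so $b^-(t_1)\le g^-(t_1)$. Since $b\le g$ by \eqref{eq:Dbounds}, every $t\ge t_1$ satisfies
\[
g^-(t)\le b^-(t)\le b^-(t_1)\le g^-(t_1)\le\check g^-(t_1).\qedhere
\]
\end{proof}

\section{Control Design for the Followers}\label{sec:design}

\subsection{Proposed Controller}

Define two predicted errors,
\begin{equation}\label{eq:mM}
m=\tp-r-D_h(v,w),\qquad M=\tp-r-h\vm+D_h(\vm-v,\vm-w).
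\end{equation}
The first is the lowest value of $e$ reached if both vehicles brake fully. The second is the highest value reached if both accelerate fully up to $\vm$. By \eqref{eq:D} and \eqref{eq:Dbounds},
\begin{equation}\label{eq:band}
m\le e\le M,\qquad m=e\ \text{ if }\tv\ge-\am h,\qquad M=e\ \text{ if }\tv\le\am h .
\end{equation}
Let $\varepsilon=m^+-M^-$, the point of $[m,M]$ closest to zero. For a gain $\lambda>0$, the control law is
\begin{equation}\label{eq:law}
\kappa(x)=\sigma\Big(\sigma\Big(\frac{\tv}{h}\Big)+\frac{\lambda}{h}\,\varepsilon\Big),\qquad
u=\begin{cases}
\max\{\kappa(x),0\}, & v=0,\\
\kappa(x), & 0<v<\vm,\\
\min\{\kappa(x),0\}, & v=\vm .
\end{cases}
\end{equation}
At moderate relative velocities the command is the saturated classical one:
\begin{equation}\label{eq:linear}
m=M=e\quad\text{and}\quad\kappa=\sigma\big((\tv+\lambda e)/h\big)\qquad\text{if }|\tv|\le\am h .
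\end{equation}
We will use three immediate properties. First, $-\am\le u\le\kappa$ whenever $v>0$. Second, $\kappa$ is nondecreasing in $w$, because $\tv$, $m$ and $M$ are. Third, the \emph{reflection}
\begin{equation}\label{eq:refl}
(\tp,w,v)\mapsto(2r+h\vm-\tp,\ \vm-w,\ \vm-v)
\end{equation}
of $\X$ sends $(\tv,e,m,M,u)$ to $(-\tv,-e,-M,-m,-u)$. It thus maps closed-loop solutions to closed-loop solutions, and competitors to competitors.

\subsection{Fundamental Closed-loop Properties}

\begin{lemma}\label{lem:wp}
For every admissible $w$ and every initial state in $\X$, the pair controlled by \eqref{eq:law} has a unique locally absolutely continuous solution on $[0,\infty)$, and $v$ is admissible.
\end{lemma}

\begin{proof}
We use the following result on projected dynamical systems \cite[Ch.~2]{NZ}. Let $F$ be a Lipschitz vector field on a closed convex polyhedron. Then the differential equation whose right-hand side is the projection of $F$ onto the tangent cone has a unique absolutely continuous solution from each point of the polyhedron. This solution exists for all $t\ge0$ and stays in the polyhedron. The closed loop is of this form in the variables $(t,\tp,v)\in[0,\infty)\times\mathbb R\times[0,\vm]$, with the Lipschitz field $F=(1,\,w(t)-v,\,\kappa(\tp,w(t),v))$. Since $|u|\le\am$, the velocity $v$ is admissible.
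\end{proof}

The next lemma verifies condition \eqref{eq:B} for the three headways.

\begin{lemma}\label{lem:point}
At every $x\in\X$, the law \eqref{eq:law} has the following properties.
\begin{enumerate}
\item[(i)] If $m\le0$, then $u=-\am$ or $hu\le\tv$.
\item[(ii)] If $\lambda\ge\am h/(r-d_s)$ and $s\le0$, then $u=-\am$ or $\tv\ge0$.
\item[(iii)] Let $\tau=1/\lambda\le h$ and $0\le\alpha<v$, and put $y=v-\alpha$ and $z=(w-\alpha)^+$. If $\tp-r-h\alpha\le D_\tau(y,z)$, then $u=-\am$ or $\tau u\le z-y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $\varepsilon\le0$, so $\kappa\le\sigma(\tv/h)$. If $\tv<-\am h$, then $v>0$ and $u=\kappa=-\am$. Otherwise $h\kappa\le\tv$. Then either $u\le\kappa$, or $v=u=0$ and $hu\le w=\tv$.

(ii) Suppose $\tv<0$, so that $v>0$. Since $D_0\le D_h$ by \eqref{eq:Dbounds},
\begin{equation}\label{eq:ms}
m\le s-(r-d_s).
\end{equation}
Thus $\lambda m\le-\am h$. If $\tv<-\am h$, then $u=-\am$ by (i). Otherwise \eqref{eq:linear} applies, and $\tv+\lambda e\le-\am h$ gives $u=-\am$.

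(iii) Since $v>0$, it suffices to prove the claim with $\kappa$ in place of $u$. Replacing $w$ by $\max\{w,\alpha\}$ does not decrease $\kappa$ and leaves $y,z$ unchanged, so we may assume $w=\alpha+z$. Put $\delta=y-z=-\tv$.

\emph{Case 1 ($\delta\le-\am\tau$).} Then $\tau\kappa\le\am\tau\le-\delta$.

\emph{Case 2 ($-\am\tau<\delta\le\am h$).} Now \eqref{eq:linear} applies. Let $\theta=\max\{\tau,\delta/\am\}\le h$. By \eqref{eq:Dbounds} and $y\ge\delta$,
\[
e=(\tp-r-h\alpha)-hy\le-(h-\theta)y\le-(h-\theta)\delta .
\]
If $\delta\le\am\tau$, then $\theta=\tau$ and $(\tv+\lambda e)/h\le-\delta/\tau$. As $|\delta/\tau|\le\am$, we get $\tau\kappa\le-\delta$. If $\delta>\am\tau$, then $\lambda e\le-(h-\delta/\am)\delta/\tau\le-(\am h-\delta)$. Hence $\tv+\lambda e\le-\am h$ and $\kappa=-\am$.

\emph{Case 3 ($\delta>\am h$).} By \eqref{eq:D},
\[
D_h(v,w)=\frac{y^2-z^2}{2\am}+\frac{\alpha\delta}{\am}+\frac{\am h^2}{2}\ge D_\tau(y,z)+h\alpha .
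\]
So $m\le0$, hence $\varepsilon\le0$, and $\sigma(\tv/h)=-\am$ gives $\kappa=-\am$.
\end{proof}

In the next two lemmas, $x(\cdot)$ is any solution from Lemma~\ref{lem:wp}. Set
\[
\mu=\min\{\lambda,\am/\vm\},\qquad\gamma=\mu/(2\vm).
\]

\begin{lemma}\label{lem:error}
\begin{enumerate}
\item[(i)] The functions $m^-$ and $M^+$ are nonincreasing. For every competitor and every $T\ge0$, $\max_{[0,T]}e^\pm\le\max_{[0,T]}\check e^\pm$, for both signs.
\item[(ii)] For every competitor and every $T\ge0$, $J_T(e)\le J_T(\check e)$. Moreover, $\dot e$ is integrable on $[0,\infty)$.
\item[(iii)] For all $t\ge0$,
\[
m^-(t)\le m^-(0)\exp\Big(-\gamma\Big(\int_0^tv-\frac{\vm^2}{2\am}\Big)^+\Big),
\]
and the same bound holds with $M^+$ and $\vm-v$ in place of $m^-$ and $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:point}(i), Proposition~\ref{prop:compare} applies with $\tau=h$ and $d=r$, for which $g=e$ and $b=m$. The claims on $M^+$ and $e^+$ follow by reflection.

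(ii) By reflection we may assume $\tv(0)\le\am h$. Let $t_1\in[0,\infty]$ be the first time with $\tv\ge-\am h$. On $[0,t_1)$ we have $\dot e=\tv-hu<0$. If $t_1<\infty$, then $|\tv(t_1)|\le\am h$, so $m=M=e$ at $t_1$.

Suppose $e(t_1)\le0$. By (i), $m\le M\le0$ from then on. By Lemma~\ref{lem:point}(i), $\tv<-\am h$ then implies $u=-\am$ and hence $\frac d{dt}\tv\ge0$. So $\tv\ge-\am h$ persists, and $e=m=-m^-$ is nonpositive and nondecreasing on $[t_1,\infty)$. If instead $e(t_1)\ge0$, reflection shows that $e$ is nonnegative and nonincreasing there.

With $t_*=\min\{t_1,T\}$, we obtain in all cases
\[
J_T(e)=e(0)-e(t_*)+|e(t_*)|=e(0)+2e^-(t_*).
\]
This is at most $e(0)+2m^-(0)$, so $\dot e$ is integrable. For a competitor and any $t\le T$, the triangle inequality gives $J_T(\check e)\ge e(0)-\check e(t)+|\check e(t)|=e(0)+2\check e^-(t)$. By (i), we can choose $t$ with $\check e^-(t)\ge e^-(t_*)$.

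(iii) Let $\zeta=v(1+u/\am)\in[0,2\vm]$, the derivative of the follower's stopping position $p+v^2/(2\am)$. We claim that
\begin{equation}\label{eq:clock}
\tfrac{d}{dt}m^-\le-\gamma\,\zeta\,m^- .
\end{equation}
By (i), we only need to consider times with $m<0$, $v>0$ and $u>-\am$. At such times Lemma~\ref{lem:point}(i) gives $\tv\ge hu>-\am h$, so $m=e$. Also $\kappa\ge u>-\am$, so $\kappa$ is at most the argument of the outer saturation in \eqref{eq:law}. Since $\varepsilon=-M^-$,
\[
\dot m=\tv-hu\ge\tv-h\sigma(\tv/h)+\lambda M^-=(\tv-\am h)^++\lambda M^- .
\]
The upper bound in \eqref{eq:Dbounds} gives $M-e\le(\vm/\am)(\tv-\am h)^+$. Therefore
\[
\dot m\ge\mu\,(M-e+M^-)\ge-\mu e=\mu\,m^-\ge\gamma\,\zeta\,m^-,
\]
which proves \eqref{eq:clock}. The integral $\int_0^t\zeta=\int_0^tv+(v(t)^2-v(0)^2)/(2\am)$ is nonnegative and at least $\int_0^tv-\vm^2/(2\am)$. Gr\"onwall's inequality gives the first bound, and reflection gives the second.
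\end{proof}

The last lemma controls how far, and for how long, the follower falls below an arbitrary velocity level $\alpha$. With $\tau=1/\lambda$ and $\alpha\in[0,\vm]$, put
\[
\xi=\tp-r-h\alpha,\qquad
P=D_\tau\big((v-\alpha)^+,(w-\alpha)^+\big),\qquad
Q=D_\tau\big((v-\alpha)^-,(w-\alpha)^-\big),
\]
and define the storage function
\begin{equation}
\Psi_\alpha(x)=\max\{P-\xi,\ Q\}\ge0 .
\end{equation}
We measure the distance to the equilibrium of speed $c\in[0,\vm]$ by
\[
\rho_c(x)=\max\{|v-c|,\ |w-c|,\ |\tp-r-hc|/h\},
\]
and for $\lambda h>1$ we set
\begin{equation}
K=\max\Big\{\frac{4\lambda h}{\lambda h-1},\ 1+\frac{6\vm}{\am h}\Big\}.
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\lambda h>1$. For every $\alpha\in[0,\vm]$,
\begin{equation}\label{eq:entropy}
\tfrac d{dt}\Psi_\alpha(x)\le(w-\alpha)^--(v-\alpha)^- .
\end{equation}
Moreover, for all $x\in\X$ and $0\le k\le c\le\vm$,
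\begin{equation}\label{eq:storage}
\Psi_{c-k}(x)\le h\,\big(K\rho_c(x)-k\big)^+ .
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be the right-hand side of \eqref{eq:entropy}. We first show that
\begin{equation}\label{eq:P}
\dot P\le(w-\alpha)^+-(v-\alpha)^+\qquad\text{a.e.\ on }\{\xi\le P\}.
\end{equation}
Where $v\le\alpha$, we have $P=0$, so $\dot P=0$, and the right-hand side is nonnegative. Where $v>\alpha$, Lemma~\ref{lem:point}(iii) shows that the admissible velocities $y=(v-\alpha)^+$ and $z=(w-\alpha)^+$ satisfy \eqref{eq:B}, and Lemma~\ref{lem:D} gives \eqref{eq:P}.

Since $\dot\xi=w-v$, inequality \eqref{eq:P} says that $\frac d{dt}(P-\xi)\le f$ on $\{\xi\le P\}$. The reflection \eqref{eq:refl}, with $\alpha$ replaced by $\vm-\alpha$, exchanges $P$ and $Q$ and changes the sign of $\xi$. It turns \eqref{eq:P} into $\dot Q\le f$ on $\{-\xi\le Q\}$. If $\Psi_\alpha=P-\xi$, then $P-\xi\ge Q\ge0$, and the first bound applies. If $\Psi_\alpha=Q$, then $-\xi\le P-\xi\le Q$, and the second applies. This proves \eqref{eq:entropy}.

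Now let $\alpha=c-k$, $\rho=\rho_c(x)$ and $\theta=\max\{\tau,|\tv|/\am\}$. By \eqref{eq:Dbounds} and the definition of $\rho$,
\[
P\le\theta\min\{\rho+k,\vm\},\qquad Q\le\theta\min\{(\rho-k)^+,\vm\},\qquad-\xi\le h(\rho-k).
\]
If $\theta\le(h+\tau)/2$, then $\theta<h$ and $(h+\theta)/(h-\theta)\le4h/(h-\tau)\le K$. Hence $Q\le h(K\rho-k)^+$ and
\[
P-\xi\le(h+\theta)\rho-(h-\theta)k\le(h-\theta)(K\rho-k)\le h(K\rho-k)^+ .
\]
If $\theta>(h+\tau)/2$, then $h/2<\theta=|\tv|/\am\le2\rho/\am$. Hence $hk\le h\vm\le4\vm\rho/\am$, and
\[
\Psi_\alpha+hk\le\theta\vm+h\rho+\frac{4\vm\rho}{\am}\le h\rho+\frac{6\vm\rho}{\am}\le hK\rho .\qedhere
\]
\end{proof}

\subsection{Main Result}

Let $m_i$ and $M_i$ be the predicted errors \eqref{eq:mM} of the $i$-th pair, and put
\[
E_i=m_i^-(0)+M_i^+(0),\qquad L_i=\frac{\vm^2}{2\am}+\sum_{j=1}^i(E_j+h\vm).
\]
Note that $E_i=|e_i(0)|$ if $|\tv_i(0)|\le\am h$. The following theorem solves Problem~\ref{pb}.

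\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:leader} hold, and let all followers use \eqref{eq:law} with a gain $\lambda>0$, from arbitrary initial positions and arbitrary initial velocities in $[0,\vm]$. Then the closed loop has a unique solution on $[0,\infty)$, all velocities are admissible, and the following statements hold for $i=1,\dots,N$ and all $T>0$.
\begin{enumerate}
\item[(a)] \emph{Safety.} Suppose that
\begin{equation}\label{eq:gain}
\lambda\ge\frac{\am h}{r-d_s}.
\end{equation}
If $x_i(0)\in\Sf$, then $x_i(t)\in\Sf$ for all $t\ge0$. For any initial state, $\tp_i\ge d_s$ on $[0,T]$ whenever some competitor of $\Sigma_i$ keeps a gap of at least $d_s$ on $[0,T]$.

\item[(b)] \emph{Optimal transients.} Every competitor of $\Sigma_i$ satisfies
\begin{equation}\label{eq:opt}
\max_{[0,T]}e_i^-\le\max_{[0,T]}\check e_i^-,\qquad
\max_{[0,T]}e_i^+\le\max_{[0,T]}\check e_i^+,\qquad
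J_T(e_i)\le J_T(\check e_i).
\end{equation}

\item[(c)] \emph{Recovery.} For all $t\ge0$,
\begin{equation}\label{eq:decay}
\begin{aligned}
e_i^-(t)&\le m_i^-(0)\exp\Big(-\gamma\Big(\int_0^tv_0-L_i\Big)^+\Big),\\
e_i^+(t)&\le M_i^+(0)\exp\Big(-\gamma\Big(\int_0^t(\vm-v_0)-L_i\Big)^+\Big).
\end{aligned}
\end{equation}
In particular, $e_i(t)\to0$ if
\begin{equation}\label{eq:persist}
\int_0^\infty v_0\,dt=\int_0^\infty(\vm-v_0)\,dt=\infty .
\end{equation}
If $v_0(t)\to c\in[0,\vm]$, then $v_i(t)\to c$. For $0<c<\vm$, the platoon therefore converges to the standard CACC configuration.

\item[(d)] \emph{String stability.} Suppose that $\lambda h>1$. For every $c\in[0,\vm]$ and $q\in[1,\infty)$,
\begin{align}
\|v_i-c\|_{q,T}^q&\le\|v_0-c\|_{q,T}^q+2hK^q\sum_{j=1}^i\rho_c(x_j(0))^q,\label{eq:Lq}\\
\|v_i-c\|_{\infty,T}&\le\max\Big\{\|v_0-c\|_{\infty,T},\ K\max_{1\le j\le i}\rho_c(x_j(0))\Big\}.\label{eq:Linf}
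\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Existence, uniqueness and admissibility follow from Lemma~\ref{lem:wp} by induction on $i$. The preceding lemmas therefore apply to every pair.

(a) By Lemma~\ref{lem:point}(ii), Proposition~\ref{prop:compare} applies with $\tau=0$ and $d=d_s$. Here $b=s$ and $g=\tp-d_s$, so its two conclusions give the two claims.

(b) This is Lemma~\ref{lem:error}(i) and (ii).

(c) By Lemma~\ref{lem:error}(i) and \eqref{eq:band}, $e_j$ stays in the interval $[-m_j^-(0),M_j^+(0)]$, of length $E_j$. Since $\tp_j=r+hv_j+e_j$,
\[
\Big|\int_0^t(v_0-v_i)\Big|=\Big|\sum_{j=1}^i\big(\tp_j(t)-\tp_j(0)\big)\Big|\le\sum_{j=1}^i(E_j+h\vm).
\]
Inserting this in Lemma~\ref{lem:error}(iii), and using $e_i^-\le m_i^-$ and $e_i^+\le M_i^+$, gives \eqref{eq:decay}. Next, differentiating $e_i$ gives
\[
h\dot v_i=-(v_i-c)+(v_{i-1}-c)-\dot e_i .
\]
This is a stable scalar linear equation for $v_i-c$, and $\dot e_i$ is integrable by Lemma~\ref{lem:error}(ii). By variation of constants and dominated convergence, $v_{i-1}\to c$ implies $v_i\to c$. Finally, $v_0\to c\in(0,\vm)$ implies \eqref{eq:persist}.

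(d) Write $\rho_j=\rho_c(x_j(0))$ and let $k\in[0,c]$. Integrate \eqref{eq:entropy} with $\alpha=c-k$ over $[0,T]$, and sum over the first $i$ pairs. The right-hand sides telescope. Using $\Psi_\alpha\ge0$ and \eqref{eq:storage}, we get
\begin{equation}\label{eq:level}
\int_0^T(c-v_i-k)^+dt\le\int_0^T(c-v_0-k)^+dt+h\sum_{j=1}^i(K\rho_j-k)^+ .
\end{equation}
This also holds for $k>c$, where the left-hand side vanishes. For $q>1$ and real $Y$,
\[
(Y^+)^q=\int_0^\infty q(q-1)k^{q-2}(Y-k)^+\,dk .
\]
Multiplying \eqref{eq:level} by $q(q-1)k^{q-2}$ and integrating in $k$ thus gives
\[
\|(c-v_i)^+\|_{q,T}^q\le\|(c-v_0)^+\|_{q,T}^q+hK^q\sum_{j=1}^i\rho_j^q .
\]
For $q=1$, this is \eqref{eq:level} with $k=0$. Reflection, with $c$ replaced by $\vm-c$, leaves $\rho_j$ unchanged and gives the same bound for $(v_i-c)^+$ in terms of $(v_0-c)^+$. The sum of the two bounds is \eqref{eq:Lq}. Taking $q$-th roots and letting $q\to\infty$ yields \eqref{eq:Linf}.
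\end{proof}

Statements (a) and (b) compare one follower at a time, with its predecessor's motion held fixed. In the cut-in scenario of \cite{BKVM}, they imply optimality of the entire platoon.

\begin{corollary}\label{cor:cutin}
In the setting of Theorem~\ref{thm:main}, let \eqref{eq:gain} hold and let $(\Sigma_1,\dots,\Sigma_N)$ start in a standard CACC configuration. Then $e_i\equiv0$ and $\tp_i\ge r$ for $i\ge2$. The platoon is safe whenever some admissible motion of the followers, from the same initial state and behind the same leader, is safe. In particular, it is safe if $x_1(0)\in\Sf$. No admissible motion of the followers improves any of the three quantities in \eqref{eq:opt} for any vehicle.
\end{corollary}

\begin{proof}
For $i\ge2$ we have $m_i(0)=M_i(0)=0$. So $e_i\equiv0$ by \eqref{eq:decay}, which cannot be improved, and $\tp_i=r+hv_i\ge r$. In any other admissible motion, the first follower is a competitor of $\Sigma_1$. The remaining claims are (a) and (b) for $i=1$.
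\end{proof}

The identity $e_i\equiv0$ determines the motion of $\Sigma_i$ through $h\dot v_i=\tv_i$. The corollary therefore remains true if $\Sigma_2,\dots,\Sigma_N$ keep any CACC law that preserves $e_i=0$, as they do in \cite{BKVM}. For general initial states, we can bound the settling time.

\begin{corollary}\label{cor:time}
In the setting of Theorem~\ref{thm:main}, let $v_0\equiv c\in(0,\vm)$ and $E_i\le\bar E$ for all $i$. Put $c_*=\min\{c,\vm-c\}$, $\nu=\min\{\gamma c_*,1/(2h)\}$ and $T_i=L_i/c_*$. There is a constant $C$, depending only on $\bar E$, $h$, $\vm$ and $\nu$, such that
\[
|\tp_i(t)-r-hc|\le C\exp(-\nu(t-T_i))\qquad\text{for all }i\text{ and }t\ge0 .
\]
\end{corollary}

\begin{proof}
Let $\xi_i=\tp_i-r-hc=e_i+h(v_i-c)$ and $\xi_0=e_0=0$. Then
\[
h\dot\xi_i+\xi_i=\xi_{i-1}+e_i-e_{i-1}.
\]
Put $\phi_i(t)=\exp(-\nu(t-T_i))$. Since $T_i-T_{i-1}\ge h\vm/c_*\ge2h$, we have $\phi_{i-1}\le\exp(-2\nu h)\phi_i$. By \eqref{eq:decay}, $|e_i|+|e_{i-1}|\le2\bar E\phi_i$. The number $\beta=1-\nu h-\exp(-2\nu h)$ is positive because $0<\nu h\le1/2$. Take $C=\max\{\bar E+h\vm,\ 2\bar E/\beta\}$. If $|\xi_{i-1}|\le C\phi_{i-1}$, then
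\[
|h\dot\xi_i+\xi_i|\le C(1-\nu h)\phi_i=C(h\dot\phi_i+\phi_i),\qquad|\xi_i(0)|\le C\phi_i(0).
\]
Hence $|\xi_i|\le C\phi_i$, and the claim follows by induction.
\end{proof}

For fixed $c$ and $\bar E$, all gaps are thus within $\eta\in(0,1)$ of $r+hc$ after a time $O(N+\log(1/\eta))$. No controller improves the order in $N$ in general. Indeed, if the followers start at rest with gaps $d_s$, opening these gaps without reversing takes a time $t$ with $ct\ge N(r-d_s+hc-\eta)$.

\subsection{Sharpness and Robustness}

Conditions \eqref{eq:gain} and \eqref{eq:persist} cannot be weakened.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] Let $u=F(x)$ be a feedback that, on $\{0<v<\vm\}$, is continuous, is $(\lambda/h)$-Lipschitz in $\tp$, and vanishes at the equilibria $(r+hc,c,c)$. If $\lambda<\am h/(r-d_s)$, then the gap falls below $d_s$ for some initial state in $\Sf$ and some admissible leader. This applies in particular to \eqref{eq:law}.
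\item[(ii)] If an admissible $v_0$ violates \eqref{eq:persist}, there are $N$ and initial states $x_i(0)\in\Sf$ from which no admissible motion of the followers achieves $e_i\to0$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For small $c>0$ we have $F(d_s,c,c)\ge-\lambda(r-d_s+hc)/h>-\am$. Start at $(d_s,c,c)\in\Sf$ and let the leader brake fully. By continuity, $u>-\am$ on an initial interval. Hence $\tv<0$ and $\tp<d_s$ for small $t>0$. The law \eqref{eq:law} meets the hypotheses because $\varepsilon$ is $1$-Lipschitz in $\tp$.

(ii) If $\int_0^\infty v_0<\infty$, start the followers at rest with gaps $d_s$. At all times, $\sum_ie_i\le\int_0^\infty v_0-N(r-d_s)$, which is a negative constant for large $N$. If $\int_0^\infty(\vm-v_0)<\infty$, take $N=1$. At all times, $e_1\ge\tp_1(0)-r-h\vm-\int_0^\infty(\vm-v_0)$, which is a positive constant for a large initial gap.
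\end{proof}

Delays in the transmission of accelerations do not affect \eqref{eq:law}, which does not use them. We now allow the predecessor's position and velocity to be delayed and inexact. Suppose that $\Sigma_i$ evaluates $\kappa$ at $(\hat p,\hat w,v_i)$ instead of $x_i$, where $\hat w\in[0,\vm]$ and
\begin{equation}\label{eq:meas}
\big|\hat p(t)-p_{i-1}(t-\Delta(t))+p_i(t)\big|\le\eta_p,\qquad
\big|\hat w(t)-v_{i-1}(t-\Delta(t))\big|\le\eta_v,
\end{equation}
with an unknown delay $0\le\Delta(t)\le\min\{t,\bar\Delta\}$.

\begin{proposition}\label{prop:robust}
Let Assumption~\ref{asm:leader} hold, put $\omega=\am\bar\Delta+\eta_v$, and suppose that
\begin{equation}\label{eq:robust}
\omega\le\am h,\qquad\lambda\big(r-d_s-\eta_p-\vm\eta_v/\am\big)\ge\am h+\omega .
\end{equation}
Then both conclusions of Theorem~\ref{thm:main}(a) hold along every locally absolutely continuous solution of the closed loop with measurements \eqref{eq:meas}.
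\end{proposition}

\begin{proof}
The velocities remain admissible. By Proposition~\ref{prop:compare}, it suffices to show that $u=-\am$ whenever the true state has $s<0$ and $v>w$. Fix such a time $t$. With $v=v(t)$ frozen, the function $t'\mapsto p_{i-1}(t')-D_h(v,w(t'))$ has derivative $w$ or $w(1+\dot w/\am)$, so it is nondecreasing. A delay can therefore only lower the computed value $\hat m$ of $m$. By the Lipschitz bound on $D_h$, \eqref{eq:ms} and \eqref{eq:robust},
\[
\hat m\le m+\eta_p+\vm\eta_v/\am\le-(\am h+\omega)/\lambda .
\]
Also $\hat w-v\le\omega\le\am h$. If $\hat w-v<-\am h$, then $\hat m<0$ gives $\kappa=-\am$. Otherwise \eqref{eq:linear} gives $\kappa=\sigma((\hat w-v+\lambda\hat m)/h)=-\am$. As $v>0$, we conclude that $u=-\am$.
\end{proof}

\section{Numerical Example}\label{sec:example}

We use the parameters of \cite{BKVM}, in SI units: $\am=4$, $\vm=10$, $h=0.7$, $r=1$, $d_s=0.5$ and $\lambda=5.6$. Then \eqref{eq:gain} holds with equality and $\lambda h=3.92>1$, so all parts of Theorem~\ref{thm:main} apply. The values below come from explicit integration, not from simulation.

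First consider the cut-in of \cite{BKVM}. The platoon cruises at $7$~m/s, and the leader enters at $3.5$~m/s on the boundary of $\Sf$. This gives $\tp_1(0)=5.09375$, $e_1(0)=-0.80625$ and $m_1(0)=-1.48$. The platoon safety result of \cite{BKVM} requires the augmented error $\bar e_1=e_1-(v_1^2-v_0^2)/(2\am)$ to be nonnegative initially, whereas here it equals $-5.4$. The state also violates the condition $\tp_1>d_s+hv_1$ of \cite{TSB}. By Corollary~\ref{cor:cutin}, the law \eqref{eq:law} keeps this platoon safe and within all limits, for every $N$ and every admissible leader.

If the leader holds its speed, $e_1$ reaches its minimum $-0.8675$ at $t=0.175$ and then increases to zero. If the leader brakes fully and stays at rest, the minimum is $-1.48$, at $t=1.05$. No input does better in either case. In the second case $\Sigma_1$ stops at $t=1.75$ with gap $d_s$ and waits, while the law of \cite{BKVM} commands $u_1=-4$ at that state. If the position and velocity data are exact but delayed by up to $0.2$~s, Proposition~\ref{prop:robust} guarantees safety from the same initial state for $\lambda\ge7.2$.

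Next, let all vehicles start in a standard CACC configuration at $7$~m/s, and let the leader brake fully. Under \eqref{eq:law}, all spacing errors remain zero. The law of \cite{BKVM} instead keeps $\bar e_1=0$, so that $\dot v_1=-\am v_1/(\am h+v_1)$. When the leader stops, $v_1$ solves $v_1=2.8\ln(7/v_1)$. Thus $v_1\approx2.68$ and $e_1=v_1^2/8\approx0.90$, which shows that this law does not have property (b).

\section{Concluding Remarks}\label{sec:conc}

For identical double integrators with hard limits, a single static law without communication gives safety on the maximal safe set, the smallest peak spacing errors behind each predecessor motion, and recovery of CTH behind every leader satisfying \eqref{eq:persist}. Safety requires the sharp gain bound \eqref{eq:gain}. When $\lambda h>1$, the same law is string stable from all initial states, so no change of controller is needed after a merge.

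The proofs rely on equal limits for all vehicles and on instantaneous actuation. For delayed or inexact data we have proved safety only, and the constants $\gamma$ and $K$ are not optimized. It remains open whether both peaks of the error can be minimized at once by a follower with weaker actuators than its predecessor.

\begin{thebibliography}{99}

\bibitem{SBS}
S.~Sklar, J.~Bevans, and G.~Stein, ``\,`Safe-approach' vehicle-follower control,'' \emph{IEEE Trans.\ Veh.\ Technol.}, vol.~28, no.~1, pp.~56--62, 1979.

\bibitem{SH}
D.~Swaroop and J.~K. Hedrick, ``String stability of interconnected systems,'' \emph{IEEE Trans.\ Automat.\ Control}, vol.~41, no.~3, pp.~349--357, 1996.

\bibitem{PWN}
J.~Ploeg, N.~van de Wouw, and H.~Nijmeijer, ``$L_p$ string stability of cascaded systems: Application to vehicle platooning,'' \emph{IEEE Trans.\ Control Syst.\ Technol.}, vol.~22, no.~2, pp.~786--793, 2014.

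\bibitem{IC}
P.~A. Ioannou and C.~C. Chien, ``Autonomous intelligent cruise control,'' \emph{IEEE Trans.\ Veh.\ Technol.}, vol.~42, no.~4, pp.~657--672, 1993.

\bibitem{Davis}
L.~C. Davis, ``Nonlinear dynamics of autonomous vehicles with limits on acceleration,'' arXiv:1310.8557, 2013.

\bibitem{AXGT}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans.\ Automat.\ Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{MOA}
T.~G. Molnar, G.~Orosz, and A.~D. Ames, ``On the safety of connected cruise control: Analysis and synthesis with control barrier functions,'' arXiv:2309.00074, 2023.

\bibitem{KTP}
I.~Karafyllis, D.~Theodosis, and M.~Papageorgiou, ``Nonlinear adaptive cruise control of vehicular platoons,'' arXiv:2007.07054, 2020.

\bibitem{TSB}
D.~Theodosis, A.~Samii, and N.~Bekiaris-Liberis, ``A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees,'' arXiv:2607.24228, 2026.

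\bibitem{TBB}
P.~S. Trakas, C.~P. Bechlioulis, and T.~Berger, ``Safe platooning under input constraints with link-wise velocity string stability,'' arXiv:2610.39964, 2026.

\bibitem{BKVM}
G.~Barkai, J.~Kreiss, V.~S. Varma, and I.-C. Mor\u{a}rescu, ``Transient-safe platooning via dynamic headway,'' arXiv:2606.16374, 2026.

\bibitem{Kru}
S.~N. Kru\v{z}kov, ``First order quasilinear equations in several independent variables,'' \emph{Math.\ USSR-Sbornik}, vol.~10, no.~2, pp.~217--243, 1970.

\bibitem{NZ}
A.~Nagurney and D.~Zhang, \emph{Projected Dynamical Systems and Variational Inequalities with Applications}. Kluwer, 1996.

\end{thebibliography}
\end{document}
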